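\documentclass[12pt,a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.9cm]{geometry}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{Th}{Theorem}[section]
\newtheorem{Lemma}[Th]{Lemma}
\theoremstyle{definition}
\newtheorem{Rem}[Th]{Remark}

\begin{document}

\title[Rates between NAG-SC and the Heavy Ball Method]
{A Short Proof of Wu's Convergence Rates between NAG-SC and the Heavy Ball Method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Giving the gradient correction term a weight $\beta\in[0,1]$ joins Polyak's heavy ball method to Nesterov's method for strongly convex functions (NAG-SC). A theorem of Da Wu \cite{Wu} provides one convergence rate for this family below a critical weight $\beta_c$ and another above it. We derive both rates from a single contraction inequality for a two-term energy, obtained by expanding one square. The range of step sizes and the threshold are Wu's, and the constant in front of the rates is $3$. The subcritical rate printed in \cite{Wu} lacks a factor $\sqrt{\mu s}$ that is present in the lemma from which it is derived. We restore this factor and show that the statement is false without it.
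\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

\subsection{Overview}
Consider the minimization of a $\mu$-strongly convex function $f:\mathbb R^n\to\mathbb R$ with $L$-Lipschitz gradient. The heavy ball method \cite{Pol} adds a momentum term to gradient descent, and NAG-SC \cite{Nes} also subtracts a multiple of the difference of the last two gradients. Shi, Du, Jordan and Su \cite{SDJS} used high-resolution ODEs to explain the role of this \textit{gradient correction}. Wu \cite{Wu} then gave it a weight $\beta\in[0,1]$. With step size $s>0$ and $\alpha=\frac{1-\sqrt{\mu s}}{1+\sqrt{\mu s}}$, the resulting method is
\begin{equation}\label{method}
\begin{split}
x_1&=x_0-(1+\alpha)s\nabla f(x_0),\\
x_{k+1}&=x_k+\alpha(x_k-x_{k-1})-s\nabla f(x_k)-\alpha\beta s\bigl(\nabla f(x_k)-\nabla f(x_{k-1})\bigr).
\end{split}
\end{equation}
It is the heavy ball method for $\beta=0$ and NAG-SC for $\beta=1$.

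The main theorem of \cite{Wu} bounds $f(x_k)-\min f$ on each side of a critical value $\beta_c$. Its proof uses a four-term energy, bounds the energy and its increment separately, and compares the two bounds coefficient by coefficient. The end of the increment computation is left to \cite[Appendix B.2.2]{SDJS}.

We evaluate the objective at the point $x_k-\beta s\nabla f(x_k)$ instead of at $x_k$. One step of the analysis then involves only one gradient, so no difference of gradients has to be estimated. Expanding one square gives a contraction factor valid for every $\beta$ (Lemma \ref{contraction}). It remains only to compare this number with Wu's rates (Lemmas \ref{comparison} and \ref{threshold}).

\subsection{Notation and Basic Setup}
For $0<\mu\le L$, we write $\mathcal S^1_{\mu,L}(\mathbb R^n)$ for the set of $\mu$-strongly convex functions with $L$-Lipschitz gradient. Such a function has a unique minimizer $x^*$ and satisfies
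\begin{equation}\label{basic}
\frac\mu2\|y-x\|^2\le f(y)-f(x)-\langle\nabla f(x),y-x\rangle\le\frac L2\|y-x\|^2
\end{equation}
for all $x,y$. The left inequality defines strong convexity, and the right one follows by integrating the gradient along the segment from $x$ to $y$.

Throughout, $0<s\le\frac1{4L}$ and
\[
q=\sqrt{\mu s},\qquad \ell=Ls,\qquad\text{so that}\qquad 0<q^2\le\ell\le\tfrac14 .
\]
Wu's rates are expressed through the quantity
\begin{equation}\label{R}
R_\beta=\frac{q-\ell P_\beta}{q(1-q)M_\beta},\qquad\text{where}\quad
\begin{cases}
P_\beta=(\beta-\beta^2)q^2+(3-2\beta+\beta^2)q+2-2\beta,\\[2pt]
M_\beta=1+\frac12\beta^2\ell(1-q).
\end{cases}
\end{equation}
This is the ratio $A_\beta/B_\beta$ of \cite[Lemma 5.5]{Wu}. For $s=\frac1{cL}$ we have $\ell=1/c$ and $q=\sqrt{\mu/(cL)}$, and $R_\beta$ becomes the rational function of $\sqrt{\mu/L}$ displayed in \cite[(1.12)]{Wu}.

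\subsection{Statement of the Main Result}

\begin{Th}[{\cite[Theorem 1.1]{Wu}, corrected as in Remark \ref{correction}}]\label{main}
Let $f\in\mathcal S^1_{\mu,L}(\mathbb R^n)$ and $\frac{25\mu}{(12L-\mu)^2}\le s\le\frac1{4L}$. The equation $R_\beta=\frac16$ has exactly one solution $\beta_c=\beta_c(\mu,L,s)$ in $(0,1)$. For every $k\ge0$, the iterates \eqref{method} satisfy
\begin{align}
f(x_k)-f(x^*)&\le\frac{3L\|x_0-x^*\|^2}{\left(1+\sqrt{\mu s}\,R_\beta\right)^k}
&&\text{if } 0\le\beta\le\beta_c,\label{sub}\\
f(x_k)-f(x^*)&\le\frac{3L\|x_0-x^*\|^2}{\left(1+\frac16\sqrt{\mu s}\right)^k}
&&\text{if } \beta_c\le\beta\le1.\label{super}
\end{align}
A formula for $\beta_c$ is given in Remark \ref{critical}.
\end{Th}

\begin{Rem}[The missing factor]\label{correction}
Estimate \eqref{super} is \cite[(1.13)]{Wu} with an explicit constant. In \cite[(1.12)]{Wu}, the base of the power in \eqref{sub} is printed as $1+R_\beta$. The factor $\sqrt{\mu s}$ appears in Lemma 5.5 of that paper and is dropped in its Corollary 5.8. With the factor restored, the two rates agree at $\beta_c$.

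If $-1<R_\beta\le0$, the printed estimate follows from \eqref{sub}, and if $R_\beta\le-1$, its base is not positive. If $R_\beta>0$, it can be false, however $\beta_c$ is chosen; see Remark \ref{counterexample}.
\end{Rem}

\begin{Rem}[Comparison with the known results]
For $\beta=1$, our energy and the expansion of the square reduce to the standard potential-function proof for NAG-SC. That proof descends from Nesterov's estimate sequences \cite{Nes}; see Wilson, Recht and Jordan \cite{WRJ}, Bansal and Gupta \cite{BG}, and Siegel \cite{Sie}. Also for $\beta=1$, Chen, Shi and Yuan \cite{CSY} simplified the argument of \cite{SDJS}.

For a variable gradient correction, the closest work we know is by Li, Shi and Song \cite[Theorem 4]{LSS}. Their energy has a squared term of the same form as ours and a similar relative weight, together with $f(x_k)$ and a negative multiple of $\|\nabla f(x_k)\|^2$. They prove an accelerated rate under three inequalities on two nonnegative parameters $\Delta_1,\Delta_2$; with the same $\mu$, method \eqref{method} corresponds to $\Delta_1=-\mu s$. Fu and Tan \cite{FT} give sufficient conditions for acceleration in a class of methods with a gradient step of adjustable length. Zhou, Ma and Yang \cite{ZMY} analyze a two-parameter class, using the residual $f-f(x^*)-\frac1{2L}\|\nabla f\|^2$ as in Park, Park and Ryu \cite{PPR}. We use the nonnegativity of this residual to absorb a squared gradient, as is also done in \cite{SDJS,Wu,LSS}.

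What we add is the observation that the standard proof for $\beta=1$, applied to Wu's auxiliary sequence with one weight changed, covers all $\beta\in[0,1]$ and implies both of Wu's rates.
\end{Rem}

\section{Convergence Rate of the Discrete Method}

\subsection{Discrete Energy Functional}
Replace $f$ by $s\bigl(f(x^*+\cdot\,)-f(x^*)\bigr)$ and $x_k$ by $x_k-x^*$. This preserves $q$ and $\ell$ and multiplies both sides of \eqref{sub} and \eqref{super} by $s$. We may therefore assume
\[
x^*=0,\qquad f(x^*)=0,\qquad s=1,\qquad \mu=q^2,\qquad L=\ell .
\]
Let $g_k=\nabla f(x_k)$, and set $y_0=x_0+(1-\beta)g_0$ and $y_{k+1}=x_k-\beta g_k$. This is the sequence $y^\beta_k$ of \cite{Wu}, and \eqref{method} reads
\begin{equation}\label{twostep}
x_{k+1}=x_k-g_k+\frac{1-q}{1+q}\,(y_{k+1}-y_k),\qquad k\ge0 .
\end{equation}
With $w_k=(1+q)x_k-y_k$ and $\gamma=1+q(1-\beta)$, we define the energy
\begin{equation}\label{energy}
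\mathcal E(k)=f(y_k)+\frac1{2\gamma}\|w_k\|^2 .
\end{equation}
Note that $\beta\le1\le\gamma$ and $1-\gamma\ell\ge\frac14(3-q)>0$.

\subsection{Lemmata}

\begin{Lemma}\label{contraction}
For all $\beta\in[0,1]$ and $k\ge0$,
\[
\mathcal E(k+1)\le\rho\,\mathcal E(k)\quad\text{and}\quad f(x_k)\le\tfrac43\,\mathcal E(k),
\qquad\text{where}\quad \rho=(1-q)\,\frac{1-\beta\ell}{1-\gamma\ell}.
\]
\end{Lemma}

\begin{proof}
Multiplying \eqref{twostep} by $1+q$ and subtracting $y_{k+1}$ gives $w_{k+1}=u-\gamma g_k$, where
\[
u=x_k-(1-q)y_k=(1-q)w_k+q\,(qx_k)=(1-q)(x_k-y_k)+qx_k .
\]
Apply the convexity of $\|\cdot\|^2$ to the second expression for $u$. In the third, use the left inequality of \eqref{basic} with $x=x_k$ and $y\in\{y_k,0\}$. This gives
\begin{align*}
\|u\|^2&\le(1-q)\|w_k\|^2+q^3\|x_k\|^2,\\
\langle g_k,u\rangle&\ge f(x_k)-(1-q)f(y_k)+\tfrac12q^3\|x_k\|^2 .
\end{align*}
Since $\gamma\ge1$, it follows that
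\begin{equation}\label{square}
W:=\frac{\|w_{k+1}\|^2}{2\gamma}
=\frac{\|u\|^2}{2\gamma}-\langle g_k,u\rangle+\frac\gamma2\|g_k\|^2
\le(1-q)\mathcal E(k)-f(x_k)+\frac\gamma2\|g_k\|^2 .
\end{equation}
Write $f(x_k)=D+G$ with $G=\|g_k\|^2/(2\ell)$. By the right inequality of \eqref{basic},
\[
0\le f(x_k-tg_k)\le D+(1-t\ell)^2G\qquad\text{for all } t\in\mathbb R .
\]
The choice $t=1/\ell$ shows that $D\ge0$. The choice $t=\beta$ and inequality \eqref{square} give, respectively,
\begin{align}
\mathcal E(k+1)&\le D+(1-\beta\ell)^2G+W,\label{upper}\\
(1-q)\,\mathcal E(k)&\ge D+(1-\gamma\ell)\,G+W.\label{lower}
\end{align}
For the first claim, multiply \eqref{lower} by $\frac{1-\beta\ell}{1-\gamma\ell}\ge1$ and compare it term by term with \eqref{upper}. For the second, note that the right side of \eqref{lower} is at least $(1-\gamma\ell)f(x_k)\ge\frac34(1-q)f(x_k)$.
\end{proof}

The other two lemmas concern only the numbers in \eqref{R}.

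\begin{Lemma}\label{comparison}
For all $\beta\in[0,1]$, we have $0<1+qR_\beta\le1/\rho$.
\end{Lemma}

\begin{proof}
From \eqref{R}, $q\le\frac12$ and $\ell\le\frac14$, we read off
\[
2(\gamma-\beta)=(2-2\beta)(1+q)\le P_\beta<4,\qquad 1\le M_\beta\le\tfrac98\le2(1-\beta\ell).
\]
Hence the number $(1-q)(1+qR_\beta)=1-q+(q-\ell P_\beta)/M_\beta$ is at least $(1-\ell P_\beta)/M_\beta>0$, and it is at most
\[
1-\frac{\ell P_\beta}{M_\beta}\le1-\frac{\ell(\gamma-\beta)}{1-\beta\ell}
=\frac{1-\gamma\ell}{1-\beta\ell}=\frac{1-q}{\rho}.\qedhere
\]
\end{proof}

The next lemma is essentially \cite[Lemma 5.6]{Wu}, and we prove it with the same polynomial.

\begin{Lemma}\label{threshold}
For the step sizes in Theorem \ref{main}, the equation $R_\beta=\frac16$ has exactly one solution $\beta_c\in(0,1)$, and $R_\beta\ge\frac16$ on $[\beta_c,1]$.
\end{Lemma}

\begin{proof}
The difference $R_\beta-\frac16$ has the sign of the quadratic polynomial
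\[
h(\beta)=q-\ell P_\beta-\tfrac16q(1-q)M_\beta .
\]
The lower bound on $s$ says that $5q+q^2\le12\ell$. Therefore
\[
h(0)=\tfrac16(5q+q^2-12\ell)-3\ell q<0,\qquad h(1)\ge q\left(1-2\ell-\tfrac3{16}\right)>0 .
\]
A quadratic with these signs has exactly one zero $\beta_c$ in $(0,1)$ and is positive on $(\beta_c,1]$.
\end{proof}

\begin{Rem}\label{critical}
We have $h(\beta)=a\beta^2+b\beta+h(0)$ with $a=-\frac1{12}\ell q(1-q)(13-q)$ and $b=\ell(2+2q-q^2)$. Since $a<0$, the critical value is the smaller root,
\[
\beta_c=\frac{-b+\sqrt{b^2-4a\,h(0)}}{2a}.
\]
This is the threshold defined by \cite[Lemma 5.6]{Wu}. The formula in \cite[Remark 5.7]{Wu} has the same coefficients but the opposite sign before the radical, which selects the root larger than $1$.
\end{Rem}

\subsection{Proof of the Main Result}

\begin{proof}[Proof of Theorem \ref{main}]
Since $\|g_0\|\le\ell\|x_0\|$, we have $\|y_0\|\le\frac54\|x_0\|$ and
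\[
\|w_0\|=\|qx_0-(1-\beta)g_0\|\le(q+\ell)\|x_0\|\le\tfrac32\sqrt\ell\,\|x_0\| .
\]
Thus $\mathcal E(0)\le\frac\ell2\|y_0\|^2+\frac12\|w_0\|^2\le2\ell\|x_0\|^2$. By Lemma \ref{contraction}, in the original variables,
\begin{equation}\label{master}
f(x_k)-f(x^*)\le3L\|x_0-x^*\|^2\rho^k\qquad\text{for all }\beta\in[0,1].
\end{equation}
Lemma \ref{comparison} now gives the inequality in \eqref{sub} for every $\beta\in[0,1]$. For $\beta\ge\beta_c$, this inequality and Lemma \ref{threshold} give \eqref{super}.
\end{proof}

\begin{Rem}[The printed subcritical rate fails]\label{counterexample}
Take $\beta=0$, which is subcritical for every choice of $\beta_c\in[0,1)$. Let $s=1$, $\mu=10^{-4}$ and $L=\frac1{225}$. Then $q=\frac1{100}$ and $5q+q^2\le12\ell$, so the step size is admissible. Moreover $R_0=\frac8{81}$, so \cite[(1.12)]{Wu} asserts the rate $O\bigl((81/89)^k\bigr)$.

For $f(x)=\frac\mu2x^2\in\mathcal S^1_{\mu,L}(\mathbb R)$ and $x_0=1$, method \eqref{method} is the linear recurrence
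\[
x_{k+1}=(1+\alpha-q^2)x_k-\alpha x_{k-1}.
\]
Its characteristic polynomial has discriminant $q^4-4q^3/(1+q)^2<0$. Hence $x_k=C\alpha^{k/2}\cos(k\theta+\varphi)$ with $C\ne0$ and $0<\theta<\pi$, and so $\limsup_k\alpha^{-k}f(x_k)>0$. Since $\alpha=\frac{99}{101}>\frac{81}{89}$, the printed estimate fails for every choice of the implied constant.
\end{Rem}

\begin{Rem}[Acceleration below $\beta_c$]
If $\frac23\le\beta\le1$, then $\gamma\le\frac76<\frac{11}9\le2\beta-\beta^2\ell$, and so $(1-\beta\ell)^2\le1-\gamma\ell$. Comparing \eqref{upper} and \eqref{lower} directly, we may replace $\rho$ by $1-q$ in \eqref{master}:
\[
f(x_k)-f(x^*)\le3L\|x_0-x^*\|^2\left(1-\sqrt{\mu s}\right)^k
\qquad\text{for }\ \tfrac23\le\beta\le1,\quad 0<s\le\tfrac1{4L}.
\]
On the other hand, $h(\beta_c)=0$ implies $q\ge\ell P_{\beta_c}\ge2\ell(1-\beta_c)$. For $s=\frac1{cL}$ with $c$ fixed, it follows that $\beta_c\to1$ as $\mu/L\to0$. Thus $\beta_c$ marks a transition in the upper bound of Theorem \ref{main}, while on ill-conditioned problems the method stays accelerated well below $\beta_c$.
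\end{Rem}

\end{document}
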